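# Generalized Bayesian Distribution-on-Distribution Regression from a Fixed Number of Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution-on-distribution regression, a monotone transport map is inferred from $n$ pairs of probability measures. For a well-specified Bernstein model of order $K$, the Gibbs posterior is known to contract at rate $(\log n/n)^{1/2}$, provided the measures are observed exactly or through samples whose size $m$ grows polynomially in $n$. We construct a Gibbs posterior that contracts at the optimal rate $n^{-1/2}$ from only $m=K$ draws per measure, for every law of absolutely continuous covariates. This threshold is exact: with $K-1$ draws the map need not be identifiable. We also remove the logarithm for the original posterior and allow the true map to lie outside the model. For smooth maps, and covariate densities bounded above and below, we obtain the minimax rate jointly in $n$ and $m$.

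## 1 INTRODUCTION

Regression between probability measures on an interval can be modelled by a monotone map that transports each covariate to the conditional Fréchet mean of its response. Ghodrati and Panaretos [2022] introduced this model and estimated the map at rate $n^{-1/3}$. When the measures are replaced by estimates of Wasserstein accuracy $r_m^{-1}$ and the maps are Lipschitz, their bound is $n^{-1/3}+r_m^{-1/2}$.

Ng [2024] developed a generalized Bayesian treatment based on Bernstein polynomials of order $K$, and proved contraction at rate $(\log n/n)^{1/2}$. That analysis assumes that the true map belongs to the model and leaves the general case open. For sampled measures it also requires $r_m>4n/\log^2 n$. At the usual accuracy $r_m\asymp\sqrt m$, this means almost $n^2$ draws from every measure.

In this work we show that the individual measures need not be estimated at all. Our main result, Theorem 2, gives contraction at rate $n^{-1/2}$ for every $m\ge K$, under Ng's model assumptions and with a new empirical risk. Theorem 3 shows that neither the rate nor the threshold can be improved. Theorem 1 removes the logarithm from Ng's result for perfect observations. Theorems 1 and 2 both give finite-sample bounds for an arbitrary monotone true map, and Theorem 4 gives the minimax rate for smooth maps.

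Section 2 collects background and related work. Section 3 presents the model, the priors, the contraction results and the computation. Section 4 discusses limitations. All proofs are in the supplementary material.

## 2 BACKGROUND

### 2.1 WASSERSTEIN SPACE

For a probability measure $\mu$ on $[0,1]$, let $F_\mu$ and $F_\mu^{-1}$ be its distribution and quantile functions. The 2-Wasserstein distance is $d_{\mathcal W}(\mu,\nu)=\|F_\mu^{-1}-F_\nu^{-1}\|_2$. Let $\mathcal M$ be the set of non-decreasing maps from $[0,1]$ to itself. For $T\in\mathcal M$, the pushforward $T\#\mu$ has quantile function $T\circ F_\mu^{-1}$ almost everywhere.

### 2.2 GIBBS POSTERIOR DISTRIBUTION

A prior $\Pi$, a data-dependent risk $R_n$ and a learning rate $\omega>0$ determine the Gibbs posterior [Bissiri et al., 2016, Syring and Martin, 2023]

$$\Pi_n(dT)\propto e^{-\omega nR_n(T)}\,\Pi(dT).\tag{1}$$

It contracts around $T_0$ at rate $\epsilon_n$ if $\mathbb E\,\Pi_n(\|T-T_0\|>M_n\epsilon_n)\to0$ for every $M_n\to\infty$.

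### 2.3 BERNSTEIN POLYNOMIALS

Let $\mathcal P_K$ be the polynomials of degree at most $K\ge1$. The functions $G_j(x)=\Pr\{\mathrm{Bin}(K,x)\ge j\}$, $0\le j\le K$, form a basis of $\mathcal P_K$. Ng's model is

$$\mathcal B_K=\Big\{T_{\boldsymbol\theta}=\sum_{j=0}^K\theta_jG_j:\ \theta_j\ge0,\ \sum_j\theta_j=1\Big\}.$$

It is contained in $\mathcal M_K=\{T\in\mathcal M\cap\mathcal P_K:T(1)=1\}$. Both sets are compact, convex and $K$-dimensional. Differences of their elements lie in $\mathcal V_K=\{h\in\mathcal P_K:h(1)=0\}$.

Let $\varphi_j$ be the orthonormal Legendre polynomials on $[0,1]$, and put $\hat g_j=\int g\varphi_j$. Legendre's equation and Bessel's inequality give, for Lipschitz $g$,

$$\sum_j j(j+1)\hat g_j^2\le\int_0^1u(1-u)g'(u)^2\,du,\tag{2}$$

with equality for polynomials. Also $\|\varphi_j\|_\infty^2=2j+1$ and $\|\varphi_j'\|_2^2=2j(j+1)(2j+1)$. Hence, for $h\in\mathcal P_K$,

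$$\int_0^1x(1-x)h'^2\le K(K+1)\|h\|_2^2,\qquad \|h\|_\infty\le(K+1)\|h\|_2,\qquad\|h'\|_2\lesssim K^2\|h\|_2.\tag{3}$$

Equip $\mathbb R^k$ with the inner product $\langle y,z\rangle=k^{-1}\sum_ly_lz_l$ and its norm $|\cdot|$. Define $B_kg=(\mathbb E g(U_{(l)}))_{l\le k}$, where $U_{(1)}\le\dots\le U_{(k)}$ are uniform order statistics. Then $B_k^*B_k$ is the Bernstein–Durrmeyer operator, and by Derriennic [1981],

$$\langle B_k\varphi_i,B_k\varphi_j\rangle=\lambda_{j,k}1\{i=j\},\qquad\lambda_{j,k}=\prod_{l=1}^j\frac{k-l}{k+l}.\tag{4}$$

In particular $\lambda_{j,k}=0$ for $j\ge k$. The function $\log\frac{1+x}{1-x}$ is at least $2x$ on $[0,1)$ and at most $4x$ on $[0,1/2]$, so

$$\lambda_{j,k}\le e^{-j(j+1)/k}\ \text{ for all }j,\qquad\lambda_{j,k}\ge e^{-4j^2/k}\ \text{ for }j\le k/2.\tag{5}$$

### 2.4 OTHER RELATED WORKS

Ghodrati and Panaretos [2023] show that $n^{-1/3}$ is minimax when covariates may be point masses. Chen et al. [2026] obtain a cube-root rate with several predictors, again with an error term from estimating the measures. Nguyen et al. [2025, 2026] study multivariate generalized posteriors based on sliced Wasserstein losses.

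The closest results for small $m$ concern barycenters, which correspond to a single known covariate. Peng et al. [2026] show that an unrestricted barycenter is not identifiable for bounded $m$. Bourarach et al. [2026] find its minimax rates by inverting (4), which leads to the L-moments of Hosking [1990]. They use moment matching for lower bounds and sample splitting for covariances. We borrow all three ideas. The additional difficulty in regression is that the covariate is random and is itself seen only through $m$ draws.

Posteriors built from moment conditions go back to Chernozhukov and Hong [2003], and integrated indicator instruments appear in Domínguez and Lobato [2004]. Matching sign changes is a classical device for Chebyshev systems [Karlin and Studden, 1966]. Our Lemma 1 is a form of PAC-Bayesian localization [Catoni, 2007, Audibert and Catoni, 2010].

### 2.5 ADDITIONAL NOTATIONS

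We write $\mathbb P_n$ for the average over the $n$ units and $P$ for the expectation for one unit. The norms $\|\cdot\|_p$ refer to Lebesgue measure. Maps act on vectors coordinatewise. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors.

## 3 DISTRIBUTION-ON-DISTRIBUTION REGRESSION

### 3.1 MODEL SPECIFICATION

Let $(\mu_i,\nu_i)$, $i\le n$, be independent copies of $(\mu,\nu)$, and let $P_M$ be the law of $\mu$.

**Assumption 1.** *Almost surely, $\mu$ is absolutely continuous.*

**Assumption 2.** *We have $\nu=T_\epsilon\#(T_0\#\mu)$ with $T_0\in\mathcal M$. The random map $T_\epsilon\in\mathcal M$ is independent of $\mu$ and satisfies $\mathbb ET_\epsilon(x)=x$ for almost every $x$.*

These are Ng's assumptions without the requirement $T_0\in\mathcal B_K$. By monotonicity, $\mathbb ET_\epsilon(x)=x$ for every $x$. Therefore

$$\mathbb E[F_\nu^{-1}\mid\mu]=T_0\circ F_\mu^{-1}\quad\text{almost everywhere.}\tag{6}$$

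The next assumption is used only where stated.

**Assumption 3.** *Almost surely, the density of $\mu$ takes values in $[1/L,L]$, for a constant $L\ge1$.*

Put $Q=\mathbb E\mu$ and $\|\cdot\|_Q=\|\cdot\|_{L^2(Q)}$. We measure the error of a posterior by

$$\mathcal E(\Pi_n)=\Big(\mathbb E\int\|T-T_0\|_Q^2\,\Pi_n(dT)\Big)^{1/2}.$$

By Markov's inequality, $\mathcal E(\Pi_n)=O(\epsilon_n)$ implies contraction at rate $\epsilon_n$.

### 3.2 PRIOR SPECIFICATION

Let $\mathcal T$ be $\mathcal B_K$ or $\mathcal M_K$, and let $a=\min_{T\in\mathcal T}\|T-T_0\|_Q$ be the approximation error. The *uniform prior* is normalized $K$-dimensional volume on $\mathcal T$.

We also treat the *spike-and-slab prior* of Ng [2024]. Given a beta-distributed $p$, the variables $u_0,\dots,u_K$ are independent. Each is uniform on $(0,1)$ with probability $p$ and zero otherwise. Then $\boldsymbol\theta=\mathbf u/\sum_ju_j$, with $\boldsymbol\theta=0$ if $\mathbf u=0$.

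### 3.3 CONCENTRATION OF POSTERIOR DISTRIBUTION

#### 3.3.1 Perfect Observations

Here we keep Ng's empirical risk $R_n(T)=\frac1{2n}\sum_id_{\mathcal W}^2(T\#\mu_i,\nu_i)$. Assumption 1 implies $\mu\ll Q$ almost surely. Let $\tau=\mathbb E\|d\mu/dQ\|_Q^2\in[1,\infty]$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. With the uniform prior, for all $n$, $K$ and $\omega$,*

$$\mathcal E(\Pi_n)^2\le a^2+\frac{36\min(2K+1,\tau)}n+\frac{16K}{\omega n}.$$

*With the spike-and-slab prior, fixed $K$ and $\omega$, and $T_0\in\mathcal B_K$, we have $\mathcal E(\Pi_n)=O(n^{-1/2})$.*

The second statement is Theorem 1 of Ng [2024] without the logarithm.

The first statement covers misspecification. After resetting $T_0(1)=1$, the Bernstein polynomials of $T_0$ lie in $\mathcal B_K$ and converge at its continuity points, so $a\to0$ as $K\to\infty$. If $\tau<\infty$, choosing $K=K_n$ large enough and $\omega=K_n$ therefore gives the rate $n^{-1/2}$ for any monotone map, even a discontinuous one.

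#### 3.3.2 Imperfect Observations

Now each unit supplies only draws $X_1,\dots,X_m$ from $\mu$ and $Y_1,\dots,Y_m$ from $\nu$, all independent given $(\mu,\nu)$.

Substituting empirical measures into $R_n$ fails for fixed $m$. For example, let $\mu$ be uniform and consider the maps $1-b+bx$, with true slope $b_0$. The expected substituted risk is minimized at $b=b_0(2m+1)/(2m+2)$. We use instead a risk with two components.

The first component needs $m\ge K$. Let $\prec$ order $Y_1,\dots,Y_K$ by value, with ties broken uniformly at random. For $r\in[0,1]^{K-1}$ define

$$\psi_T(r)=T(X_K)\prod_{l<K}\big(1\{X_l\le X_K\}-1\{X_l\le r_l\}\big)-Y_K\prod_{l<K}\big(1\{Y_l\prec Y_K\}-1\{X_l\le r_l\}\big).$$

When $K=1$ the cube is a single point of mass one. We will show that $P\psi_T=A(T-T_0)$, where

$$Ah(r)=\mathbb E\int h(x)\prod_{l<K}\big(F_\mu(x)-F_\mu(r_l)\big)\,\mu(dx).\tag{7}$$

If the $r_l$ are the sign changes of $h$, the integrand has one sign for all $\mu$ simultaneously. This is why the unobserved covariates do not have to be recovered.

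For the second component, put $k=\lfloor m/2\rfloor$. Let $X',X''$ be two disjoint blocks of $k$ covariate draws, each sorted increasingly. Define $Y',Y''$ in the same way, and set

$$\ell_T^\times=\tfrac12\big\langle T(X')-Y',\,T(X'')-Y''\big\rangle,$$

with $\ell_T^\times=0$ if $m=1$. This component improves the constants when $m$ is large. Our empirical risk is

$$\tilde R_n(T)=\tfrac12\|\mathbb P_n\psi_T\|_2^2+\mathbb P_n\ell_T^\times.\tag{8}$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $m\ge K$. Let $\Pi_n$ be the Gibbs posterior with risk (8).*

*(i) With the uniform prior, for all $n$ and $\omega$,*

$$\mathcal E(\Pi_n)\le\Lambda\Big(a+\sqrt{\frac{1+K/\omega}{n}}\Big),$$

*where $\Lambda<\infty$ depends only on $K$ and $P_M$.*

*(ii) Under Assumption 3, one may take $\Lambda=Ce^{CK^2/m}$, where $C$ depends only on $L$.*

*(iii) With the spike-and-slab prior, fixed $K$ and $\omega$, and $T_0\in\mathcal B_K$, we have $\mathcal E(\Pi_n)=O(n^{-1/2})$, uniformly in $m\ge K$.*

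The next result shows that Theorem 2 is sharp, even if the covariate and the noise law are known.

**Theorem 3.** *Let $\mu$ be the uniform distribution and let $T_\epsilon(x)=1\{x\ge V\}$, with $V$ uniform on $[0,1]$.*

*(i) If $m<K$, two distinct maps in $\mathcal B_K$ give the same law of the data for every $n$.*

*(ii) If $m\ge K$, then, with the infimum taken over all data-dependent distributions $\hat\Pi$,*

$$\liminf_{n\to\infty}\ \sqrt n\,\inf_{\hat\Pi}\sup_{T_0\in\mathcal B_K}\mathcal E(\hat\Pi)\ \ge\ \frac1{32}\max\Big\{1,\ \frac1me^{K(K-1)/(2m)}\Big\}.$$

*The lower bound $1/32$ also holds for perfect observations.*

Take $\omega=K$ in Theorem 2. Under Assumption 3, the two theorems then describe three regimes for the worst case over $\mathcal B_K$:

- For $m<K$, consistent estimation is impossible.
- For $K\le m\le K^2/(16\log K)$, the optimal constant in front of $n^{-1/2}$ is of order $\exp\{\Theta(K^2/m)\}$.
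- For $m\ge K^2$, the optimal constant is of order one, as with perfect observations.

Finally, we let $K$ grow in order to learn smooth maps. Write $s=j+\beta$ with $j$ an integer and $0<\beta\le1$. We call $T_0$ $s$-smooth if $T_0^{(j)}$ is $\beta$-Hölder, with constant $C_0$.

By (4), the vectors $e_j=\lambda_{j,k}^{-1/2}B_k\varphi_j$, $j<k$, form an orthonormal basis of $\mathbb R^k$. For a cutoff $J<k$, define $We_j=\lambda_{j,k}^{-1}1\{j\le J\}e_j$ and

$$\ell_T^W=\tfrac12\big\langle T(X')-Y',\,W(T(X'')-Y'')\big\rangle.$$

**Theorem 4.** *Suppose Assumptions 1–3 hold, $T_0(1)=1$, and $T_0$ is $s$-smooth with $s>1$. Use the uniform prior on $\mathcal M_K$ and $\omega=K$. For all $n\ge2$ and $m\ge1$, one can choose $K$ and a risk, either (8) or $\mathbb P_n\ell_T^W$, as a function of $(n,m,s,L)$ so that*

$$\mathcal E(\Pi_n)\le C\big\{n^{-1/2}+m^{-s}+(m\log n)^{-s/2}\big\},$$

*where $C$ depends only on $s$, $L$ and $C_0$.*

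This rate is minimax when $C_0$ is large enough. Bourarach et al. [2026, Theorem 3.1] prove a lower bound of this order for the expected $d_{\mathcal W}$ error in estimating a barycenter from $n$ samples of size $m$. Their measures $\nu$ have densities bounded below and bounded in $C^{s-1}$, and hence uniformly $s$-smooth quantile functions. That problem is our model with $\mu$ uniform, $T_0=\mathbb EF_\nu^{-1}$ and $T_\epsilon=F_\nu^{-1}\circ T_0^{-1}$. So random, unobserved covariates and non-smooth noise do not worsen the rate.

### 3.4 BAYESIAN COMPUTATION

Each risk above is a quadratic polynomial in $\boldsymbol\theta$, whose coefficients need to be computed only once. The integral in (8) requires no numerical quadrature. After expanding the square, it is a sum of $O(n^2)$ products of the integrals

$$\int_0^1(b-1\{x\le r\})(b'-1\{x'\le r\})\,dr=bb'-b(1-x')-b'(1-x)+1-\max(x,x').$$

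For the spike-and-slab prior, Ng's MCMC algorithm then applies with $\tilde R_n$ in its acceptance ratio.

## 4 DISCUSSION

We have shown that a transport map with $K$ free parameters can be learned at rate $n^{-1/2}$ from $K$ draws per measure, and in general not from fewer.

The results have limits. Near the threshold the constant is necessarily exponential in $K$, and our upper and lower bounds match only up to constants in the exponent. The noise in Theorem 3 is a step function. This is allowed by Assumption 2, but a smaller noise class could have a lower threshold. The tuning in Theorem 4 uses $s$ and $L$. We have not studied the coverage of credible sets or run numerical experiments.

# Supplementary Material

## A PROOFS

Throughout, $T^*\in\mathcal T$ satisfies $\|T^*-T_0\|_Q=a$. Since $Q$ is absolutely continuous, $\|\cdot\|_Q$ is a norm on polynomials. Let $\phi_0,\phi_1,\dots$ be the corresponding orthonormal polynomials.

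### A.1 PROOF OF THEOREM 1

We begin with a deterministic bound for Gibbs posteriors.

**Lemma 1.** *Let $\Phi\ge0$ be bounded. Suppose that, for some numbers $c$ and $Z$, we have $|R_n-c-\Phi|\le\Phi/2+Z$ on the support of $\Pi$. Then*

$$\int\Phi\,d\Pi_n\le8Z+\frac{4H}{\omega n},\qquad H=\sup_{t>0}\log\frac{\int e^{-t\Phi}d\Pi}{\int e^{-6t\Phi}d\Pi}.$$

*For the uniform prior and convex $\Phi$ with $\Phi(T^*)=0$, we have $H\le2K$. For the spike-and-slab prior and $\Phi(T_{\boldsymbol\theta})\asymp\|\boldsymbol\theta-\boldsymbol\theta_0\|^2$, with $\boldsymbol\theta_0$ in the simplex, we have $H<\infty$.*

*Proof.* Put $t=\omega n/4$. The hypothesis gives

$$\int e^{t\Phi}d\Pi_n\le e^{8tZ}\,\frac{\int e^{-t\Phi}d\Pi}{\int e^{-6t\Phi}d\Pi}\le e^{8tZ+H}.$$

Jensen's inequality proves the first claim.

For the uniform prior, the map $T\mapsto T^*+(T-T^*)/6$ sends $\mathcal T$ into itself and multiplies volume by $6^{-K}$. By convexity it divides $\Phi$ by at least 6. Hence $\int e^{-6t\Phi}d\Pi\ge6^{-K}\int e^{-t\Phi}d\Pi$, so $H\le K\log6\le2K$.

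The spike-and-slab prior is a mixture, with positive weights, of an atom at zero and one law on each face of the simplex. On a face with $j$ vertices this law has density proportional to $(\max_l\theta_l)^{-j}$, which is bounded above and below. Let $d$ be the dimension of the smallest face containing $\boldsymbol\theta_0$. Then $\Pi(\|\boldsymbol\theta-\boldsymbol\theta_0\|\le\delta)\asymp\delta^d$ for $0<\delta\le1$. Thus

$$\int e^{-t\Phi}d\Pi=\int_0^\infty e^{-v}\,\Pi(\Phi\le v/t)\,dv\asymp(1+t)^{-d/2},$$

and $H<\infty$. □

*Proof of Theorem 1.* The loss of one unit is $\ell_T=\frac12\int(T-T_\epsilon\circ T_0)^2d\mu$. Put $h=T-T^*$. Since $T^*$ is the projection of $T_0$ on a convex set,

$$\Phi(T):=P(\ell_T-\ell_{T^*})=\tfrac12\big(\|T-T_0\|_Q^2-a^2\big)\ge\tfrac12\|h\|_Q^2.$$

Moreover,

$$\ell_T-\ell_{T^*}=\int h\,(T^*-T_\epsilon\circ T_0)\,d\mu+\tfrac12\int h^2d\mu.\tag{9}$$

Both $h$ and $h^2$ belong to $\mathcal P_{2K}$, and $\|h^2\|_Q\le\|h\|_Q$.

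Let $w$ be either $T^*-T_\epsilon\circ T_0$ or $1$, so that $|w|\le1$. Then

$$\mathbb E\sum_{l=0}^{2K}\Big((\mathbb P_n-P)\int\phi_lw\,d\mu\Big)^2\le\frac1n\,\mathbb E\sum_{l=0}^{2K}\Big(\int\phi_lw\,d\mu\Big)^2\le\frac{\min(2K+1,\tau)}n.$$

The bound $2K+1$ follows from Jensen's inequality. The bound $\tau$ follows from Bessel's inequality for $w\,d\mu/dQ$.

Applying Cauchy–Schwarz to (9), we obtain a random variable $\Delta$ with $\mathbb E\Delta^2\le\frac94\min(2K+1,\tau)/n$ such that, for all $T$,

$$|(\mathbb P_n-P)(\ell_T-\ell_{T^*})|\le\|h\|_Q\Delta\le\Phi(T)/2+\Delta^2.$$

Lemma 1 with $Z=\Delta^2$ gives the first statement. For the second, $T^*=T_0$ and the same bounds hold at $T=0$. Also $\Phi=\frac12\|h\|_Q^2\asymp\|\boldsymbol\theta-\boldsymbol\theta_0\|^2$, so Lemma 1 applies again. □

### A.2 PROOF OF THEOREM 2

We first show that the operator (7) identifies the map.

**Lemma 2.** *Under Assumption 1, $\|Ah\|_2>0$ for every nonzero polynomial $h$ with at most $K-1$ sign changes in $(0,1)$. Consequently*

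$$\kappa:=\min_{h\in\mathcal V_K\setminus\{0\}}\|Ah\|_2/\|h\|_Q>0.$$

*Under Assumption 3, $\kappa\ge(210L^2)^{-4K}$.*

*Proof.* Let $z\in[0,1]^{K-1}$ list the sign changes of $h$, padded with zeros. Replacing $h$ by $-h$ if necessary, we have $h(x)\prod_l(x-z_l)\ge0$ on $[0,1]$. Hence, for every $\mu$,

$$h(x)\prod_l\big(F_\mu(x)-F_\mu(z_l)\big)\ge0.$$

This function is positive $\mu$-almost everywhere, because $h$ has finitely many zeros and $F_\mu(X)$ is uniform for $X\sim\mu$. So $Ah(z)>0$. By dominated convergence $Ah$ is continuous, and thus $\|Ah\|_2>0$. A nonzero $h\in\mathcal V_K$ has at most $K-1$ zeros in $(0,1)$, so $\kappa>0$ by finite dimensionality.

Now impose Assumption 3, and let $h\in\mathcal V_K$ with $\|h\|_\infty=1$. The geometric mean $\mathfrak g(p)=\exp\int_0^1\log|p|$ is multiplicative. For any complex $\zeta$,

$$\mathfrak g(x-\zeta)\ge\mathfrak g(x-\tfrac12)=\frac1{2e},\qquad\|x-\zeta\|_\infty\le1+\min_x|x-\zeta|\le7\,\mathfrak g(x-\zeta).$$

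Factoring $h$ gives $\mathfrak g(h)\ge7^{-K}$. By Jensen's inequality,

$$Ah(z)\ge L^{-K}\int_0^1\Big|h(x)\prod_l(x-z_l)\Big|dx\ge(42L)^{-K}.\tag{10}$$

It remains to pass to the $L^2$ norm. Let $c_{\mathbf j}$ be the coefficients of $Ah$ in the orthonormal tensor cosine basis of $[0,1]^{K-1}$, and put $w_{\mathbf j}=\prod_l(1+j_l)$. Each factor $r\mapsto F_\mu(x)-F_\mu(r)$ is bounded by 1 and $L$-Lipschitz. Its cosine coefficients $b_j$ therefore satisfy $\sum_j(1+j)^2b_j^2\le2+2L^2/\pi^2\le4L^2$.

Minkowski's inequality in (7) gives $\sum w_{\mathbf j}^2c_{\mathbf j}^2\le(2L)^{2(K-1)}$. By Cauchy–Schwarz and Hölder,

$$\|Ah\|_\infty\le2^{(K-1)/2}\Big(\sum w_{\mathbf j}^{-3/2}\Big)^{1/2}\Big(\sum c_{\mathbf j}^2\Big)^{1/8}\Big(\sum w_{\mathbf j}^2c_{\mathbf j}^2\Big)^{3/8}\le(5L)^K\|Ah\|_2^{1/4}.$$

Combine this with (10) and $\|h\|_Q\le1$. □

**Lemma 3.** *Under Assumption 3, let $h\in\mathcal P_K$, $g=h\circ F_\mu^{-1}$ and $J\ge2L^2K$. Then $\sum_{j\le J}\hat g_j^2\ge\frac12\int h^2d\mu$.*

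*Proof.* Let $f$ be the density of $\mu$. Since $F_\mu(1-F_\mu)\le L^2x(1-x)$, inequalities (2) and (3) give

$$\sum_jj(j+1)\hat g_j^2\le\int\frac{F_\mu(1-F_\mu)h'^2}{f}\le L^3K(K+1)\|h\|_2^2\le2L^4K^2\|g\|_2^2.$$

The indices $j>J$ therefore carry at most half of $\|g\|_2^2=\int h^2d\mu$. □

**Lemma 4.** *Suppose each unit carries weights $w_1,\dots,w_k\in\mathbb R$ and points $\xi_1,\dots,\xi_k\in[0,1]$, with any joint law. With $S$ ranging over the continuous maps in $\mathcal M$,*

$$\mathbb E\sup_S\Big|(\mathbb P_n-P)\sum_lw_lS(\xi_l)\Big|^2\le\frac{16}n\,\mathbb E\Big(\sum_l|w_l|\Big)^2.$$

*Proof.* In each unit, select one index $l$ with probability proportional to $|w_l|$, and give its point the weight $\operatorname{sign}(w_l)\sum_j|w_j|$. This is conditionally unbiased for the original sum, so Jensen's inequality reduces the claim to $k=1$.

Symmetrization costs a factor 4 in the second moment. Write $S=\int_0^11\{S>t\}dt$, where each set $\{S>t\}$ is an upper interval. The symmetrized sum is then bounded by its largest absolute partial sum, with units sorted by decreasing $\xi$. Conditionally on the data, Doob's inequality costs another factor 4. □

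*Proof of Theorem 2.* Put $h=T-T^*$.

*Step 1: means.* Given $\mu$ and $X_K=x$, the factors in the first product of $\psi_T(r)$ are independent, with means $F_\mu(x)-F_\mu(r_l)$.

For the second product, write $Y_l=F_\nu^{-1}(U_l)$ with independent uniform $U_l$. Ordering by the $U_l$ breaks ties uniformly at random. Given $(\mu,\nu)$ and $U_K=u$, the factors are thus independent, with means $u-F_\mu(r_l)$. Using (6) and substituting $u=F_\mu(x)$ gives

$$P\psi_T=A(T-T_0).$$

Given $(\mu,\nu)$, the two vectors in $\ell_T^\times$ are independent, each with mean $B_k(T\circ F_\mu^{-1}-F_\nu^{-1})$. By (6), up to a constant not depending on $T$,

$$P\ell_T^\times=\tfrac12q(T-T_0),\qquad q(g):=\mathbb E\,|B_k(g\circ F_\mu^{-1})|^2.\tag{11}$$

We set $q=0$ if $m=1$. For every bounded $g$, we have $\|Ag\|_2\le\|g\|_Q$ and $q(g)\le\|g\|_Q^2$.

*Step 2: fluctuations.* Let $\Delta_1=\sup_T\|(\mathbb P_n-P)\psi_T\|_2$. For each $r$, apply Lemma 4 to the first term of $\psi_T(r)$ and a variance bound to the second. This gives $\mathbb E\Delta_1^2\le25/n$.

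Next,

$$\ell_T^\times-\ell_{T^*}^\times=\tfrac12\langle h(X'),T(X'')-Y''\rangle+\tfrac12\langle h(X''),T^*(X')-Y'\rangle.$$

This consists of four terms $\pm\frac12\langle h(X),S(\xi)\rangle$. Here $X$ is a sorted covariate block, $\xi$ is another block, and $S$ is $T$, $T^*$ or the identity. Expand $h$ in $\phi_0,\dots,\phi_K$. Apply Lemma 4 with weights $\phi_j(X_{(l)})/k$, whose absolute sum has second moment at most 1. We obtain

$$|(\mathbb P_n-P)(\ell_T^\times-\ell_{T^*}^\times)|\le\|h\|_Q\Delta_2,\qquad\mathbb E\Delta_2^2\le v^2/n,\tag{12}$$

with $v=8\sqrt{K+1}$.

Under Assumption 3 we have a second bound on $v$. Let $f$ be the density of $\mu$, let $\hat F$ be the empirical distribution function of the block $X$, and put $I_l=((l-1)/k,l/k]$. Integrating $h(X_{(l)})-h(F_\mu^{-1}(u))$ over $u\in I_l$ gives

$$\frac1kh(X_{(l)})=\int h(y)\alpha_l(y)\,dy+\int h'(y)\gamma_l(y)\,dy,$$

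where

$$\alpha_l(y)=f(y)1\{F_\mu(y)\in I_l\},\qquad\gamma_l(y)=\int_{I_l}\big(1\{u\le F_\mu(y)\}-1\{u\le\hat F(y)\}\big)du.$$

We have $\sum_l|\alpha_l(y)|\le L$ and $\sum_l|\gamma_l(y)|\le|F_\mu(y)-\hat F(y)|$. The last quantity has second moment at most $L^2y(1-y)/k$.

For each $y$, apply Lemma 4 with weights $\alpha_l(y)$, and again with weights $\gamma_l(y)/\sqrt{y(1-y)}$. Then use Cauchy–Schwarz in $y$, the first bound in (3), and $\|h\|_2\le\sqrt L\|h\|_Q$. This proves (12) with

$$v=8L^{3/2}\big(1+\sqrt{K(K+1)/k}\big).\tag{13}$$

*Step 3: the posterior.* Define

$$N(h)^2=\|Ah\|_2^2+q(h),\qquad\rho=\min_{h\in\mathcal V_K\setminus\{0\}}\frac{N(h)}{\|h\|_Q}\ge\kappa,\qquad D=2a+\Delta_1+\frac{\Delta_2}\rho.$$

Steps 1 and 2 give $\|\mathbb P_n\psi_T-Ah\|_2\le a+\Delta_1$ and

$$\big|\mathbb P_n(\ell_T^\times-\ell_{T^*}^\times)-\tfrac12q(h)\big|\le a\sqrt{q(h)}+\|h\|_Q\Delta_2.$$

Therefore

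$$\big|\tilde R_n(T)-\mathbb P_n\ell_{T^*}^\times-\tfrac12N(h)^2\big|\le N(h)D+\tfrac12D^2\le\tfrac14N(h)^2+\tfrac32D^2.$$

Lemma 1 with $\Phi=N(h)^2/2$ yields $\int N(h)^2d\Pi_n\le24D^2+8H/(\omega n)$. Hence

$$\mathcal E(\Pi_n)\le a+\frac1\rho\Big(10a+\frac{25+5v/\rho}{\sqrt n}+\sqrt{\frac{8H}{\omega n}}\Big).\tag{14}$$

Part (i) follows from $H\le2K$, $\rho\ge\kappa>0$ and $v=8\sqrt{K+1}$.

For (ii), suppose first that $m<12L^2K$. Lemma 2 and (14) give $\Lambda\le Ce^{CK}$, and $K\le12L^2K^2/m$. Otherwise, $J=\lceil2L^2K\rceil$ satisfies $J\le k/2$. Lemma 3, (4) and (5) then give $\rho^2\ge\frac12e^{-4J^2/k}$. Insert this and (13) into (14).

For (iii), take $T^*=T_0$. Steps 1 and 2 also hold at the extra atom $T=0$. There $h=-T_0$ has no sign change, so $\|Ah\|_2>0$ by Lemma 2. Replace $\rho$ by $\min(\kappa,\|AT_0\|_2/\|T_0\|_Q)$. Then $\rho\|h\|_Q\le N(h)\le\sqrt2\|h\|_Q$ on the support of the prior. Lemma 1 bounds $H$ uniformly in $m$, and (14) completes the proof. □

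### A.3 PROOF OF THEOREM 3

The stated noise satisfies Assumption 2, and the law of the covariate draws does not depend on the map. Under a map $T$, the responses $Y_l=1\{T(U_l)\ge V\}$ are binary and exchangeable. Their law is thus determined by the number $Z$ of zeros, which is a sufficient statistic. For $1\le j\le m$,

$$\Pr(Z<j)=\Pr\{V\le T(U_{(j)})\}=(B_mT)_j.\tag{15}$$

Let $T_c(x)=(1+Kx)/(K+1)$, which corresponds to the centre of the simplex. Choose $h\in\operatorname{span}(\varphi_{K-1},\varphi_K)$ with $h(1)=0$ and $\|h\|_2=1$. Then $T_c+th\in\mathcal B_K$ for small $t$, and $|B_mh|^2\le\lambda_{K-1,m}$ by (4). If $m<K$ this eigenvalue is zero, and (15) proves (i).

For (ii) we use Le Cam's two-point method. Suppose two maps are at distance $t$ and their one-unit laws have $\chi^2$ divergence at most $1/(4n)$. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation. Under one of them, a draw from $\hat\Pi$ is at distance at least $t/2$ from the truth with probability at least $1/4$. So $\mathcal E(\hat\Pi)\ge t/4$ for that map.

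By (15), under $T_c$ every value of $Z$ has probability at least $K/\{(K+1)(m+1)\}\ge1/(4m)$. Put $d=B_mh$ and $d_0=d_{m+1}=0$. The $\chi^2$ divergence of $T_c+th$ from $T_c$ is at most

$$4mt^2\sum_{j=0}^m(d_{j+1}-d_j)^2\le16m^2t^2\lambda_{K-1,m}\le16m^2t^2e^{-K(K-1)/m}.$$

The choice $t=e^{K(K-1)/(2m)}/(8m\sqrt n)$ is admissible for large $n$ and gives the second term of the maximum.

For the first term, consider perfect observations and the maps $1-b+bx\in\mathcal B_K$. The response is determined by $\nu(\{0\})$, which is zero with probability $1-b$ and uniform otherwise. The values $b=\frac12$ and $b=\frac12+\frac1{4\sqrt n}$ give divergence $1/(4n)$ and distance $1/(4\sqrt{3n})$. This proves the bound $1/32$. It also holds for every finite $m$, since samples can be simulated from the measures. □

### A.4 PROOF OF THEOREM 4

Constants may depend on $s$, $L$ and $C_0$. Let $\epsilon_n$ be the claimed rate. Since $\mathcal E\le1$, we may assume that $n$ is large.

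*Step 1: approximation and tuning.* By DeVore [1977], a non-decreasing $s$-smooth function is within $\eta\lesssim K^{-s}$, in supremum norm, of a non-decreasing $p\in\mathcal P_K$. The polynomial $1-(p(1)-p)/(1+2\eta)$ belongs to $\mathcal M_K$ and is within $4\eta$ of $T_0$. Hence $a\lesssim K^{-s}$.

If $m\ge n^{1/s}$ or $m\le32L^4+2$, use (8) with $K=\lfloor\sqrt m\rfloor$. Theorem 2(ii) gives $\mathcal E\lesssim n^{-1/2}+m^{-s/2}\lesssim\epsilon_n$.

Otherwise use $\mathbb P_n\ell_T^W$ with

$$\delta=\frac{1-1/s}{28s},\qquad J=\Big\lfloor\min\Big\{\frac k2,\sqrt{\delta k\log n}\Big\}\Big\rfloor,\qquad K=\Big\lfloor\frac J{2L^2}\Big\rfloor.$$

For large $n$ we have $J\ge\sqrt k$, $K\ge1$, $K^2\le k\log n$ and $a\lesssim\epsilon_n$. By (5), $\|W\|=\lambda_{J,k}^{-1}\le n^{4\delta}$.

Put $h=T-T^*$, $g=h\circ F_\mu^{-1}$ and $\Phi(T)=\frac12\mathbb E\sum_{j\le J}\hat g_j^2$. Lemma 3 and the calculation leading to (11) give

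$$\Phi\ge\tfrac14\|h\|_Q^2,\qquad|P(\ell_T^W-\ell_{T^*}^W)-\Phi|\le a\|h\|_Q.\tag{16}$$

The excess loss $\ell_T^W-\ell_{T^*}^W$ is the sum of a quadratic term $\frac12\langle h(X'),Wh(X'')\rangle$ and four linear terms $\pm\frac12\langle h(X),Wz\rangle$. In each linear term, $X$ is a sorted covariate block and $z\in[0,1]^k$ is a non-decreasing vector that does not depend on $T$.

*Step 2: the quadratic term.* Consider the matrix $(\langle\phi_i(X'),W\phi_j(X'')\rangle)_{i,j\le K}$. By (3), $\sum_{j\le K}\phi_j^2\le L(K+1)^2$, so its Frobenius norm is at most $\|W\|L(K+1)^2$. The blocks are conditionally independent and $\mu\le L^2Q$, so this norm has second moment at most $\|W\|^2L^4(K+1)^2$.

We use Bernstein's inequality in Hilbert space [Pinelis, 1994]. For i.i.d. centred vectors with norm at most $b$ and second moment at most $\sigma^2$, the norm of their average exceeds $t$ with probability at most $2\exp\{-nt^2/(2\sigma^2+2bt/3)\}$. Since $K^2\|W\|^2\le n^{1/s+8\delta}\log n$ and $1/s+8\delta<1$, with probability $1-O(1/n)$ we have

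$$\big|(\mathbb P_n-P)\langle h(X'),Wh(X'')\rangle\big|\le\tfrac18\|h\|_Q^2\quad\text{for all }h\in\mathcal P_K.\tag{17}$$

*Step 3: the linear terms.* We first compare $Wz$ with $z$. For $N_u\sim\mathrm{Bin}(k-1,u)$ we have $B_k^*z(u)=\mathbb Ez_{1+N_u}$, with $z$ held fixed. Thus

$$\sum_{j<k}(1-\lambda_{j,k})\langle z,e_j\rangle^2=|z|^2-\|B_k^*z\|_2^2=\int_0^1\operatorname{Var}(z_{1+N_u})\,du.$$

The increments of $z$ are non-negative and sum to at most 1. By convexity, the integral is at most $\max_{1\le l<k}\int p_l(1-p_l)$, where $p_l(u)=\Pr(N_u\ge l)$. Now $p_l$ is the distribution function of a $\mathrm{Beta}(l,k-l)$ variable $\xi$, whose variance is at most $1/(4k)$. With $\xi'$ an independent copy,

$$\int p_l(1-p_l)=\tfrac12\mathbb E|\xi-\xi'|\le(8k)^{-1/2}.$$

For $j\le J$ we have $(\lambda_{j,k}^{-1}-1)^2\le\|W\|^2(1-\lambda_{j,k})$. For $j>J\ge\sqrt k$, (5) gives $1\le2(1-\lambda_{j,k})$. Therefore

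$$|Wz-z|^2\le\|W\|^2k^{-1/2}.\tag{18}$$

Next, let $\hat\mu$ be the empirical measure of $X$, and let $\hat f$ be its histogram density on $k$ equal cells. Given $\mu$, the values of $\hat f$ are binomial with mean at most $L$. Hence $\mathbb E\|\hat f\|_2^2\lesssim1$ and $\mathbb E\|\hat f\|_\infty^2\lesssim\log^2n$.

On a cell $I$, any $C^1$ function $p$ satisfies $\sup_I|p|\le k\int_I|p|+\int_I|p'|$. Also $\|h'\|_1\lesssim K^{3/2}\|h\|_2$. To see this, apply Cauchy–Schwarz with the third bound in (3) within $1/K$ of the endpoints, and with the first bound elsewhere. Taking $p=h$ and $p=h^2$ now gives

$$\int|h|\,d\hat\mu\lesssim\Big(\|\hat f\|_2+\frac{K^{3/2}}k\|\hat f\|_\infty\Big)\|h\|_Q,\qquad\int h^2d\hat\mu\lesssim\|\hat f\|_\infty\Big(1+\frac{K^2}k\Big)\|h\|_Q^2.$$

We also have

$$|\langle h(X),Wz\rangle|\le\int|h|\,d\hat\mu+\Big(\int h^2d\hat\mu\Big)^{1/2}|Wz-z|.$$

Combine these bounds with (18) and $K^2\le k\log n$. Each linear term, viewed as a functional on $(\mathcal P_K,\|\cdot\|_Q)$, then has expected squared norm $\lesssim1+n^{9\delta}k^{-1/2}$. By independence of the units, the centred empirical average of the four terms is bounded by $\|h\|_Q\Delta$, where

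$$\mathbb E\Delta^2\lesssim n^{-1}\big(1+n^{9\delta}k^{-1/2}\big)\lesssim\epsilon_n^2.$$

The last inequality is immediate if $k\ge n^{18\delta}$. Otherwise $\epsilon_n^2\gtrsim n^{-19\delta s}\ge n^{9\delta-1}$, because $28\delta s\le1$.

*Step 4: the posterior.* On the event (17), the bounds (16) give

$$\big|\mathbb P_n(\ell_T^W-\ell_{T^*}^W)-\Phi\big|\le\tfrac1{16}\|h\|_Q^2+(a+\Delta)\|h\|_Q\le\Phi/2+4(a+\Delta)^2.$$

On this event, Lemma 1 with $\omega=K$ yields $\int\|h\|_Q^2\,d\Pi_n\lesssim(a+\Delta)^2+1/n$. The complementary event contributes $O(1/n)$ to $\mathcal E(\Pi_n)^2$. Taking expectations gives $\mathcal E(\Pi_n)\lesssim\epsilon_n$. □
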